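\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\title{Optimal Sample Complexity for Correcting\\ Underrepresentation and Intersectional Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification from a small unbiased sample and a large biased one, in which positive examples survive with a probability that factors over $k$ overlapping groups and is at least $1/W$. Diana and Tolbert gave a reweighting guarantee for this problem that assumes independent groups, with sample sizes growing as $W^2$ and $W^4$. We remove independence and show that, for a class of VC dimension $d$, error $\eps$ is achievable from $O(k/\eps^2)$ unbiased and $O(W(d+k)/\eps^2)$ biased examples. A refinement of this bound determines the sample complexity up to universal constants, and a convex program attains it up to a factor $\log\log W$. We then show that independence allows an exponential saving: $O(\log(k+1)/\eps^2)$ unbiased examples suffice in total, for every $W$, once there are also $O(k/\eps^4)$ biased negatives. For $k\le\min\{d,\eps^{-2}\}$ and balanced labels, we prove that the resulting trade-off between the two samples is optimal.
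\end{abstract}

\section{Introduction}

A person who belongs to several marginalized groups can face a disadvantage that none of those groups shows on average. This is the intersectionality described by Crenshaw \cite{crenshaw}. In a training set it can appear as missing data: successful members of some groups are less likely to be recorded, and the losses compound across groups.

Diana and Tolbert \cite{dt} model this by deleting positive examples at unknown rates attached to $k$ overlapping groups. They learn weights for a biased sample with the help of an unbiased one. To estimate the losses of a class $\cH$ within $\eps$, with confidence $1-\delta$, their main theorem asks for roughly
\[
\frac{W^4}{\eps^2}\ln\frac{k|\cH|}{\delta}\ \text{ biased examples and }\ \frac{W^2}{p_i\eps^2}\ln\frac k\delta\ \text{ unbiased examples from each group } i.
\]
Here $W$ bounds the weights and $p_i$ is the positive rate of group $i$. The theorem rests on three independence assumptions, and the authors ask whether these can be weakened.

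Unbiased data are the scarce resource in this problem. We determine how much of them is needed, with and without independence, and when biased data can take their place.

\subsection{Related Work}

Underrepresentation bias for disjoint groups was studied by Blum and Stangl \cite{bs}. Cortes, Mansour and Mohri \cite{cmm} bound the error of importance weighting through the second moment of the weights. Multiplicative retention is an instance of the exponential tilt model \cite{qin,maity}, which is commonly fitted by a logistic regression between the two samples \cite{qin,bbs}.

Two finite-sample results for learned weights are closest to ours. Adil and B{\l}asiok \cite{ab} analyze logistic regression for exponential families and estimate one target mean from order $\eps^{-8}$ examples. Wang and Goel \cite{wg} fit weights within a clipped class. For $L_1$ error $\eps$ they use order $\eps^{-4}$ examples from each distribution, with polynomial factors in the clipping level on both sides. Both papers cover more general weights than we do, and neither gives the optimal sample sizes in our model.

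We use Yatracos's minimum distance method \cite{yatracos}, Maurey's sparsification \cite{pisier}, and barycentric spanners \cite{ak}. Our effective number of groups has the form familiar from convex aggregation \cite{tsy03}. Rank-one covariances arising from conditional independence were used by Parisi et al.\ \cite{parisi} to rank classifiers without labels, and Hirose et al.\ \cite{hirose} use conditional independence to estimate mixture proportions. We use an identity of this kind to learn about positives from negatives.

\subsection{Contributions and Novelty}

Let $m$ and $m_\beta$ be the unbiased and biased sample sizes, and let $d$ be the VC dimension. We suppress $\delta$ here.
\begin{enumerate}
\item \textbf{Without independence.} Up to constants, learning is possible exactly when
\[
m\gtrsim\min\{d,\kappa\}/\eps^2\quad\text{and}\quad m+m_\beta/W\gtrsim d/\eps^2,
\]
where $\kappa\le k$ is the effective number of groups defined in \eqref{eq:kappa}. No group needs a minimum size or positive rate.
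\item \textbf{With independence.} Under the assumptions of \cite{dt}, with balanced labels and $k\le\min\{d,\eps^{-2}\}$, the exact conditions are
\[
m\gtrsim\ln(k+1)/\eps^2,\qquad m+\eps^2m_\beta\gtrsim k/\eps^2,\qquad m+m_\beta/W\gtrsim d/\eps^2 .
\]
Thus $k$ unknown rates can be corrected with a number of unbiased examples logarithmic in $k$. For learning the rates, a biased example is worth $\eps^2$ unbiased ones.
\item \textbf{Computation.} The first set of conditions is attained, up to a factor $\ln\ln W$, in polynomial time and with one call to weighted empirical risk minimization (ERM).
\end{enumerate}
With many groups, the sizes stated in \cite{dt} can be smaller than ours. Remark~\ref{rem:dt} shows that those sizes do not suffice in general, for any algorithm.

\section{Preliminaries and Model Overview}

Let $\cD$ be a distribution on $\mathcal X\times\{0,1\}$ with $p=\Pr[y=1]\in(0,1)$. There are $k\ge1$ known groups, and $g(x)\in\{0,1\}^k$ records which of them contain $x$. Write $\mu$, $\nu$ and $N$ for the laws of $g(x)$ in the whole population, among positives and among negatives. Thus $\mu=p\nu+(1-p)N$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We make the usual measurability assumptions on VC classes.

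\subsection{Bias Parameters and Independence Assumptions}

An example is retained with probability $r(x,y)$, and $r(x,0)=1$.

\begin{ass}[Multiplicative Retention]\label{ass:mult}
There are $W>1$ and unknown $\gamma_0,\dots,\gamma_k>0$ such that $r(x,1)=\gamma_0\prod_{i=1}^k\gamma_i^{g_i(x)}$ almost surely, and $\gamma_0\prod_{i\in I}\gamma_i\in[1/W,1]$ for every $I\subseteq[k]$.
\end{ass}

This assumption is in force throughout. The next is used only where stated.

\begin{ass}[Independence]\label{ass:ind}
Both $\mu$ and $\nu$ are product measures.
\end{ass}

Diana and Tolbert assume that $\mu$, $\nu$ and the law $\nu_\beta$ of $g(x)$ among retained positives are all products. By the following lemma, this amounts to our two assumptions together. All proofs are in the Appendix.

\begin{lemma}\label{lem:model}
Suppose that $\nu$ is a product and that $r(x,1)\in[1/W,1]$ depends only on $g(x)$. Then $\nu_\beta$ is a product if and only if Assumption~\ref{ass:mult} holds.
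\end{lemma}

\subsection{The Biased Distribution}

The biased distribution $\cD_\beta$ has density $r/\E_\cD r$ with respect to $\cD$. Put
\[
w=\frac{d\cD}{d\cD_\beta},\qquad V=\E_{\cD_\beta}w^2=\E_\cD w,\qquad \phi(x,y)=(1,y,yg_1(x),\dots,yg_k(x)).
\]
Let $K=k+2$ and $B=3\ln W$.

\begin{lemma}\label{lem:tilt}
We have $1\le V\le W$, and $w=e^{\langle\theta^*,\phi\rangle}$ for some $\theta^*\in\mathbb R^K$ with $\|\theta^*\|_1\le B$.
\end{lemma}

\subsection{Learning from Biased Data}

The learner receives independent samples $S\sim\cD^m$ and $S_\beta\sim\cD_\beta^{m_\beta}$. The class $\cH$ has VC dimension at most $d$, where $d\ge1$, and $L_\cD(h)=\Pr_\cD[h(x)\ne y]$. Fix $0<\eps\le1/9$ and $0<\delta\le1/8$, and set
\begin{equation}\label{eq:kappa}
t=\ln\frac1\delta,\qquad s=\Big\lceil\frac{\ln^2W}{\eps^2}\Big\rceil,\qquad \kappa=s\ln\Big(1+\frac ks\Big).
\end{equation}
The map $s\mapsto s\ln(1+k/s)$ is increasing and concave, and tends to $0$ at $0$. Hence $\ln(k+1)\le\kappa\le k$, and $\kappa\asymp k$ when $s\gtrsim k$. Rescaling $\eps$ by a constant changes $\kappa$ by at most a constant factor.

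\section{Algorithm Overview}

The algorithm first estimates how the true positives are spread over the groups. It then finds weights under which the biased sample reproduces this estimate, and runs weighted ERM.

Let $\Theta_s$ be the set of vectors in $\mathbb R^K$ with at most $s$ nonzero entries. Let $\cF$ consist of the sets $\{g\in\{0,1\}^k:\langle a,g\rangle>b\}$ where $a$ has at most $2s$ nonzero entries. This family contains the whole cube and is closed under complements and under fixing coordinates. For a set function $e$, write $\|e\|_\cF=\max_{F\in\cF}|e(F)|$, and similarly for other families. The subscripts $<i$, $\le i$, $i$ and $>i$ refer to blocks of coordinates. On a measure they denote the marginal, and on $\cF$ the sets that depend only on that block.

Let $\cA$ consist of the events $\{y=1,\ g(x)\in F\}$ for $F\in\cF$, together with $\{y=0\}$. A signed measure $T$ on the cube, viewed as an estimate of $p\nu$, assigns to these events the values $T(F)$ and $1-T(\{0,1\}^k)$. Finally, with $\delta_z$ the point mass at $z$, define the reweighted sample
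\[
\widehat\cD_\theta=\frac1{m_\beta}\sum_{z\in S_\beta}\min\{\tau,e^{\langle\theta,\phi(z)\rangle}\}\,\delta_z,\qquad \tau=\frac{\eps m_\beta}t .
\]

\begin{alg}[Minimum Distance Reweighting]\label{alg:main}
Let $\widehat P(F)$ be the fraction of $S$ with $y=1$ and $g(x)\in F$.
\begin{enumerate}
\item Compute $T$ by one of two options.
\begin{enumerate}
\item Set $T=\widehat P$.
\item Let $\widehat N$ be the empirical law of $g(x)$ among the negatives of $S_\beta$, and put
\[
\hat c(F,F')=\widehat N(F\cap F')-\widehat N(F)\widehat N(F').
\]
For each $i\in[k]$, choose $F_i\in\cF_{\le i}$ to maximize $\max_{F'\in\cF_{>i}}|\hat c(F_i,F')|$. Let $\lambda_i=\hat c(F_i,\cdot)$, a signed measure on the coordinates after $i$, and let
\[
E_i=\operatorname{span}\big\{\widehat N_{<i}\otimes\delta_b\otimes\widehat N_{>i},\ \ \widehat N_{<i}\otimes\delta_b\otimes\lambda_i\ :\ b\in\{0,1\}\big\}.
\]
Choose $\cF_0\subseteq\cF$ for these spaces as in Lemma~\ref{lem:spanner}. Let $T$ minimize $\|e-\widehat P\|_{\cF_0}$ over $e\in\bigcup_iE_i$.
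\end{enumerate}
\item Choose $\hat\theta\in\Theta_s$ that minimizes $\|\widehat\cD_\theta-T\|_\cA$ to within $\eps$.
\item Set $\widehat L(h)=\widehat\cD_{\hat\theta}(h(x)\ne y)$ and return a minimizer of $\widehat L$ over $\cH$.
\end{enumerate}
\end{alg}

In option (b), the biased negatives narrow the search to $k$ spaces of dimension at most four. The unbiased sample only has to choose a point in their union.

\subsection{Theorem Overview}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that Assumption~\ref{ass:mult} holds, that $m_\beta\ge V(d+\kappa+t)/\eps^2$, and that one of the following is true:
\begin{enumerate}
\item[(a)] $\displaystyle m\ge\frac{\kappa+t}{\eps^2}$;
\item[(b)] Assumption~\ref{ass:ind} holds, $\displaystyle m\ge\frac{\ln(k+1)+t}{\eps^2}$, and $\displaystyle m_\beta\ge\frac{\kappa+t}{(1-p)\eps^4}$.
\end{enumerate}
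Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} with the corresponding option satisfies
\begin{equation}\label{eq:goal}
\sup_{h\in\cH}|\widehat L(h)-L_\cD(h)|\le C\eps .
\end{equation}
\end{theorem}

If $W$ is unknown, take $s=K$. Then $\theta^*\in\Theta_s$, and the same proof gives the theorem with $k$ in place of $\kappa$.

We do not claim that Algorithm~\ref{alg:main} runs in time polynomial in $k$. Option (a), however, can be replaced by the classical logistic regression fit \cite{qin} at a small cost.

\begin{alg}[Convex Reweighting]\label{alg:convex}
Put $\pi=m/(m+m_\beta)$ and $n=\lfloor(m+m_\beta)/2\rfloor$.
\begin{enumerate}
\item Draw independent $I_1,\dots,I_n\sim\mathrm{Bernoulli}(\pi)$. Let $z_j=(x_j,y_j)$ be the next unused example of $S$ if $I_j=1$, and of $S_\beta$ otherwise. Fail if a sample runs out.
\item Let $\eta_j(\theta)=\pi e^{\langle\theta,\phi(z_j)\rangle}/(\pi e^{\langle\theta,\phi(z_j)\rangle}+1-\pi)$. Choose $\hat\theta$ to maximize the concave function
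\[
\sum_j\big[I_j\ln\eta_j(\theta)+(1-I_j)\ln(1-\eta_j(\theta))\big]
\]
over $\|\theta\|_1\le B$, to within an additive error of $1$.
\item Set $\widehat L(h)=\frac1{n\pi}\sum_j\eta_j(\hat\theta)\,\I(h(x_j)\ne y_j)$ and return a minimizer over $\cH$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:convex}
Suppose that Assumption~\ref{ass:mult} holds and that
\[
m_\beta\ge m\ge\frac{\kappa\ln(e+\ln W)+t}{\eps^2},\qquad m+\frac{m_\beta}V\ge\frac d{\eps^2}.
\]
Then Algorithm~\ref{alg:convex} satisfies \eqref{eq:goal} with probability at least $1-\delta$. Its weights can be computed in time polynomial in $n$, $k$ and $\ln W$. If $k\ge s$, the factor $\ln(e+\ln W)$ can be dropped.
\end{theorem}

\subsection{Implications for Agnostic PAC Learning}

Under \eqref{eq:goal}, the returned hypothesis has true loss within $2C\eps$ of the best in $\cH$. We now compare this with what any learner can achieve. The \emph{general model} consists of the pairs $(\cD,r)$ satisfying Assumption~\ref{ass:mult} for a given $W$. The \emph{independent model} also requires Assumption~\ref{ass:ind} and $p\in[1/4,3/4]$.

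\begin{definition}[Achievable Sample Sizes]
A pair $(m,m_\beta)$ is achievable in a model if the following holds for every feature space, every $k$ groups and every class $\cH$ of VC dimension at most $d$. Some learner, possibly randomized and improper, returns $\hat h$ such that on every instance of the model, $L_\cD(\hat h)\le\inf_{h\in\cH}L_\cD(h)+\eps$ with probability at least $1-\delta$.
\end{definition}

\begin{theorem}\label{thm:pac}
There are universal constants $c,C>0$ such that the following hold whenever $\eps\le c$ and $\ln W\ge C\eps$.
\begin{enumerate}
\item[(a)] In the general model, the conditions
\[
m\ge A\,\frac{\min\{d,\kappa\}+t}{\eps^2},\qquad m+\frac{m_\beta}W\ge A\,\frac d{\eps^2}
\]
are sufficient for achievability with $A=C$ and necessary with $A=c$.
\item[(b)] In the independent model with $d\ge\kappa$, the conditions
\[
m\ge A\,\frac{\ln(k+1)+t}{\eps^2},\qquad m+\eps^2m_\beta\ge A\,\frac\kappa{\eps^2},\qquad m+\frac{m_\beta}W\ge A\,\frac d{\eps^2}
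\]
are sufficient with $A=C$. They are necessary with $A=c$ if $k\le\eps^{-2}$ or $W\le2$. In the remaining case they are necessary with $\kappa$ evaluated at $W=2$.
\end{enumerate}
\end{theorem}

When $\ln W<C\eps$, ignoring the bias changes every loss by only $O(\eps)$. The instances used for the lower bound in (a) have $\nu$ and $\nu_\beta$ of product form. The exponential saving in (b) therefore depends on the one remaining assumption, that $\mu$ is a product.

\begin{remark}\label{rem:dt}
The role of $W$ in \cite{dt} is played by $W'=\beta_0^{k-2}(\min_i\beta_i)^{1-k}$, where $\beta_0$ and $\beta_i$ are the average retention rates of all positives and of those in group $i$. We read their theorem uniformly over $\cH$, as their PAC result requires. We also read $|\cH|$ as a cardinality, which only increases their sample sizes.

Take $W=2$ and $d=k=\lfloor\eps^{-2}\rfloor$. The independent instances of Appendix~\ref{app:groups} then have $|\cH|\le2^k$, $\beta_0\ge1/2$ and $\beta_0/\beta_i=2\nu(g_i=1)\le1+O(1/k)$. Hence $W'=O(1)$. All group masses and positive rates are bounded below in both distributions. So their conditions are met, with high probability, by $m=O(\eps^{-2}\ln(1/\eps))$ and $m_\beta=O(\eps^{-4})$. But these instances require $m+\eps^2m_\beta\gtrsim\eps^{-4}$, which fails for small $\eps$.
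\end{remark}

\section{Conclusion}

Multiplicative underrepresentation can be corrected without independent groups. At fixed confidence, $O(k/\eps^2)$ unbiased examples suffice however severe the filtering is. Independence lets biased negatives replace all but $O(\ln(k+1)/\eps^2)$ of them.

Our description of the general model is tight. That of the independent model assumes $d\ge\kappa$, and one of its conditions has a gap of $O(\ln^2W)$ when $k>\eps^{-2}$ and $W$ is large. We leave these cases open, along with a version of option (b) that runs in time polynomial in $k$.

\begin{thebibliography}{99}\small
\bibitem{ab} D. Adil and J. B{\l}asiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{barron} A. Barron, C. Huang, J. Li and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}, 2008.
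\bibitem{bbs} S. Bickel, M. Br\"uckner and T. Scheffer. Discriminative learning under covariate shift. \emph{JMLR}, 2009.
\bibitem{bs} A. Blum and K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? \emph{FORC}, 2020.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cmm} C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. \emph{NeurIPS}, 2010.
\bibitem{crenshaw} K. Crenshaw. Demarginalizing the intersection of race and sex. \emph{Univ. Chicago Legal Forum}, 1989.
\bibitem{dt} E. Diana and A. W. Tolbert. Correcting underrepresentation and intersectional bias for classification. arXiv:2306.11112, 2023.
\bibitem{hirose} Y. Hirose, A. Narahara and T. Kanamori. Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191, 2026.
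\bibitem{maity} S. Maity, M. Yurochkin, M. Banerjee and Y. Sun. Understanding new tasks through the lens of training data via exponential tilting. arXiv:2205.13577, 2022.
\bibitem{parisi} F. Parisi, F. Strino, B. Nadler and Y. Kluger. Ranking and combining multiple predictors without labeled data. \emph{PNAS}, 2014.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{qin} J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. \emph{Biometrika}, 1998.
\bibitem{tsy03} A. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem{tsy09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wg} J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.
\bibitem{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
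\end{thebibliography}

\appendix
\section{Appendix}

Call an event \emph{likely} if it has probability at least $1-\delta/10$. No proof intersects more than ten such events. Note that $\ln(10/\delta)\lesssim t$.

\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
We have $\nu_\beta\propto r\nu$, so $\nu_\beta$ is a product if $r$ factors. Conversely, suppose that $\nu_\beta$ is a product. The two measures have the same support, which is a subcube, and there $r\propto\nu_\beta/\nu$ factors over the free coordinates. Set $\gamma_i=1$ for the other coordinates. Each product $\gamma_0\prod_{i\in I}\gamma_i$ is then a value of $r$, so it lies in $[1/W,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Since $w=\E_\cD r/r\le W$ and $\E_{\cD_\beta}w=1$, we have $1\le V\le W$. Take $\theta^*=(\ln\E_\cD r,-\ln\gamma_0,\dots,-\ln\gamma_k)$. The first two entries are at most $\ln W$ in absolute value. Comparing the largest and smallest products in Assumption~\ref{ass:mult} gives $\sum_{i\ge1}|\ln\gamma_i|\le\ln W$.
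\end{proof}

\subsection{Discussion and Proof of Theorem~\ref{thm:main}}

\paragraph{Proof Sketch}
Part A shows that the true weights, after clipping, estimate losses well. Part B shows that they are close to sparse weights, and that two sparse weightings which nearly agree on $\cA$ are close in $\ell_1$. Part C shows that $T$ is accurate. Part D combines these facts. We compare fitted and true weights only on the sample, so we never need uniform convergence over the weights. This avoids further factors of $W$.

\subsubsection{Part A}

\begin{lemma}\label{lem:dev}
Let $z_1,\dots,z_n$ be i.i.d., let $0\le f\le b$ satisfy $\E f^2\le\sigma^2$, and let $\mathcal C$ be a class of events of VC dimension at most $v$. It is likely that
\[
Z:=\sup_{G\in\mathcal C}\Big|\frac1n\sum_jf(z_j)\I_G(z_j)-\E f\I_G\Big|\lesssim\sigma\sqrt{\frac{v+t}n}+\frac{bt}n .
\]
\end{lemma}

\begin{proof}
Assume $v\ge1$. We use standard results from \cite[Chapters 11--13]{blm}. By Haussler's bound, the $L_2$ covering number of $\mathcal C$ at radius $a\le1$ is at most $(C/a)^{Cv}$ under every probability measure. Apply this to the measure with masses proportional to $f(z_j)^2$. Dudley's entropy integral bounds the conditional Rademacher average of $\{f\I_G\}$ by $Cn^{-1}(v\sum_jf(z_j)^2)^{1/2}$. Symmetrization and Jensen's inequality give $\E Z\lesssim\sigma\sqrt{v/n}$. Finally, the Talagrand--Bousquet inequality gives $Z\le2\E Z+C\sigma\sqrt{x/n}+Cbx/n$ with probability at least $1-e^{-x}$.
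\end{proof}

\begin{lemma}\label{lem:vc}
The classes $\cF$, $\cA$ and $\{F\cap F':F,F'\in\cF\}$ have VC dimension $O(\kappa)$.
\end{lemma}

\begin{proof}
If $2s\ge k$, then $\cF$ has dimension at most $k+1\lesssim\kappa$. Otherwise it is a union of $\binom k{2s}$ classes of dimension at most $2s+1$. If it shatters $v\ge2s+1$ points, Sauer's lemma gives
\[
2^v\le\Big(\frac{ek}{2s}\Big)^{2s}\Big(\frac{ev}{2s+1}\Big)^{2s+1},
\]
so $v\lesssim\kappa$. Adding one event raises the dimension by at most one. Taking pairwise intersections at most squares the growth function, which costs a constant factor by Sauer's lemma.
\end{proof}

\begin{lemma}\label{lem:true}
If $m_\beta\ge V(d+\kappa+t)/\eps^2$, then each of the following is likely:
\[
\|\widehat\cD_{\theta^*}-\cD\|_\cA\lesssim\eps,\qquad \sup_{h\in\cH}|\widehat\cD_{\theta^*}(h(x)\ne y)-L_\cD(h)|\lesssim\eps .
\]
\end{lemma}

\begin{proof}
Since $\tau\ge V/\eps$, clipping changes the expected weight of an event by at most $\E_{\cD_\beta}(w-\tau)_+\le V/\tau\le\eps$. The error events of $\cH$ have VC dimension at most $d$. Apply Lemma~\ref{lem:dev} with $f=\min\{\tau,w\}$, $\sigma^2=V$ and $b=\tau$, noting that $\tau t/m_\beta=\eps$.
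\end{proof}

\subsubsection{Part B}

\begin{lemma}[Maurey Rounding]\label{lem:maurey}
There is a set $\cN_s\subseteq\Theta_s$ of size at most $\binom{2K+s}s$ with the following property. If $\|\theta\|_1\le B$, there is a random $\tilde\theta\in\cN_s$ such that, for every $\phi\in\{0,1\}^K$, the variable $\zeta=\langle\tilde\theta-\theta,\phi\rangle$ satisfies
\[
\E\zeta=0,\qquad \E e^\zeta-1\le5\eps^2,\qquad \E|e^\zeta-1|\le5\eps .
\]
\end{lemma}

\begin{proof}
Consider a vector equal to $B\operatorname{sign}(\theta_i)$ times the $i$th basis vector with probability $|\theta_i|/B$, and to $0$ with the remaining probability. Let $\tilde\theta$ be the average of $s$ independent copies. Counting multisets bounds $|\cN_s|$. We have $\E\zeta=0$, and Hoeffding's lemma gives $\E e^{\lambda\zeta}\le e^{\lambda^2B^2/(2s)}\le e^{9\lambda^2\eps^2/2}$. Taking $\lambda=1$ gives the second claim. Since $\E e^\zeta\ge1$, we also have $\E(e^\zeta-1)^2\le e^{18\eps^2}-1\le25\eps^2$.
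\end{proof}

\begin{lemma}\label{lem:sparse}
For every sample $S_\beta$:
\begin{enumerate}
\item[(i)] some $\theta^\circ\in\Theta_s$ satisfies $\|\widehat\cD_{\theta^\circ}-\widehat\cD_{\theta^*}\|_1\le5\eps\|\widehat\cD_{\theta^*}\|_1$;
\item[(ii)] all $\theta,\theta'\in\Theta_s$ satisfy $\|\widehat\cD_\theta-\widehat\cD_{\theta'}\|_1\le3\|\widehat\cD_\theta-\widehat\cD_{\theta'}\|_\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), round $\theta^*$ by Lemma~\ref{lem:maurey}. At each sample point,
\[
|\min\{\tau,we^\zeta\}-\min\{\tau,w\}|\le\min\{\tau,w\}\,|e^\zeta-1| .
\]
So the bound holds in expectation over the rounding, and hence for some outcome.

For (ii), let $F=\{g:\langle\theta-\theta',(1,1,g)\rangle>0\}$, which belongs to $\cF$. Clipping is monotone, so $\widehat\cD_\theta-\widehat\cD_{\theta'}$ does not change sign on any of the events $\{y=0\}$, $\{y=1,g\in F\}$ and $\{y=1,g\notin F\}$. These events belong to $\cA$ and partition the space.
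\end{proof}

\subsubsection{Part C}

\begin{lemma}\label{lem:rank}
Let $\Delta=\sqrt p\,(\nu-N)$. Under Assumption~\ref{ass:ind}, for all $i$, $F\in\cF_{\le i}$ and $F'\in\cF_{>i}$,
\[
N(F\cap F')-N(F)N(F')=-\Delta(F)\Delta(F').
\]
\end{lemma}

\begin{proof}
The law of total covariance, applied to the two indicators, gives
\[
\mathrm{Cov}_\mu=p\,\mathrm{Cov}_\nu+(1-p)\,\mathrm{Cov}_N+p(1-p)\,(\nu-N)(F)\,(\nu-N)(F').
\]
The covariances under $\mu$ and $\nu$ vanish. Divide by $1-p$.
\end{proof}

This identity reveals $\Delta$ on one block, up to a scalar, provided $\Delta$ is not small on the other. We therefore cut at the first coordinate where $\Delta$ becomes visible. Before the cut, positives look like negatives. After it, the covariance gives the direction in which they differ.

\begin{lemma}\label{lem:spaces}
Under condition (b) of Theorem~\ref{thm:main}, on the intersection of two likely events, some $e^\circ\in\bigcup_iE_i$ satisfies $\|e^\circ-p\nu\|_\cF\lesssim\eps$.
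\end{lemma}

\begin{proof}
We have $\cD_\beta(y=0)\ge1-p$. By Chernoff's bound, it is likely that $S_\beta$ contains at least $(\kappa+t)/(2\eps^4)$ negatives. Given their number, their membership vectors are i.i.d.\ from $N$. Apply Lemma~\ref{lem:dev} with $f=1$ to the intersections in Lemma~\ref{lem:vc}. Together with Lemma~\ref{lem:rank}, this gives, on a second likely event and for some $\omega\asymp\eps^2$,
\begin{equation}\label{eq:cov}
\|\widehat N-N\|_\cF\le\omega,\qquad |\hat c(F,F')+\Delta(F)\Delta(F')|\le\omega
\end{equation}
for all $j$, $F\in\cF_{\le j}$ and $F'\in\cF_{>j}$.

Put $a_j=\|\Delta\|_{\cF_{\le j}}$ and $b_j=\|\Delta\|_{\cF_{>j}}$, so that $a_0=b_k=0$. Let $i$ be the least index with $a_i>\eps$, or $i=k$ if there is none. In either case $a_{i-1}\le\eps$, and so
\begin{equation}\label{eq:before}
p\,\|\widehat N-\nu\|_{\cF_{<i}}\le\omega+\eps .
\end{equation}

We claim that some scalar $q$ satisfies $\|q\lambda_i-\Delta\|_{\cF_{>i}}\le4\omega/\eps$. If $b_i\le4\omega/\eps$, take $q=0$. Otherwise $i<k$, so $a_i>\eps$ and $a_ib_i>4\omega$. By \eqref{eq:cov} and the choice of $F_i$,
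\[
|\Delta(F_i)|\,b_i\ge a_ib_i-2\omega\ge a_ib_i/2 .
\]
Hence $|\Delta(F_i)|\ge\eps/2$. With $q=-1/\Delta(F_i)$, inequality \eqref{eq:cov} bounds the error by $2\omega/\eps$. This proves the claim.

Set $\sigma=p\widehat N_{>i}+\sqrt p\,q\lambda_i$. Since $p\nu=pN+\sqrt p\,\Delta$,
\begin{equation}\label{eq:after}
\|\sigma-p\nu\|_{\cF_{>i}}\le\omega+4\omega/\eps .
\end{equation}
Let $e^\circ=\widehat N_{<i}\otimes\nu_i\otimes\sigma$, which lies in $E_i$. Because $\nu$ is a product,
\[
e^\circ-p\nu=\widehat N_{<i}\otimes\nu_i\otimes(\sigma-p\nu_{>i})+p(\widehat N_{<i}-\nu_{<i})\otimes\nu_i\otimes\nu_{>i}.
\]
In each term, two of the three factors are probability measures. Fixing their coordinates turns a set of $\cF$ into a set of $\cF_{>i}$ in the first term, and of $\cF_{<i}$ in the second. Averaging \eqref{eq:after} and \eqref{eq:before} over those coordinates gives $\|e^\circ-p\nu\|_\cF\le2\omega+4\omega/\eps+\eps\lesssim\eps$.
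\end{proof}

\begin{lemma}\label{lem:spanner}
There is a family $\cF_0\subseteq\cF$ of at most $8k^2$ sets, depending only on $E_1,\dots,E_k$, such that $\|e-e'\|_\cF\le8\|e-e'\|_{\cF_0}$ for all $e,e'\in\bigcup_iE_i$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. On $E_i+E_j$, the finitely many functionals $e\mapsto e(F)$ span a space of dimension at most $8$. Among them, choose a basis whose determinant in some fixed coordinates has the largest absolute value. By Cramer's rule, each functional is a combination of this basis with coefficients in $[-1,1]$. Let $\cF_0$ collect the chosen sets over all pairs $(i,j)$.
\end{proof}

\begin{lemma}\label{lem:target}
Under either condition of Theorem~\ref{thm:main}, $\|T-\cD\|_\cA\lesssim\eps$ on the intersection of at most three likely events.
\end{lemma}

\begin{proof}
The cube belongs to $\cF$, so $\|T-\cD\|_\cA=\|T-p\nu\|_\cF$. For option (a), apply Lemmas~\ref{lem:dev} and~\ref{lem:vc} with $f=1$.

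For option (b), the family $\cF_0$ is independent of $S$. By Hoeffding's inequality and a union bound, it is likely that $\|\widehat P-p\nu\|_{\cF_0}\lesssim\sqrt{(\ln(k+1)+t)/m}\le\eps$. Take $e^\circ$ from Lemma~\ref{lem:spaces}. The choice of $T$ gives
\[
\|T-e^\circ\|_\cF\le8\|T-e^\circ\|_{\cF_0}\le16\|e^\circ-\widehat P\|_{\cF_0}\lesssim\eps ,
\]
and the triangle inequality completes the proof.
\end{proof}

\subsubsection{Part D}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:true} and~\ref{lem:target}. Then $\|\widehat\cD_{\theta^*}\|_1\lesssim1$ and $\|\widehat\cD_{\theta^*}-T\|_\cA\lesssim\eps$. By Lemma~\ref{lem:sparse}(i), $\|\widehat\cD_{\theta^\circ}-T\|_\cA\lesssim\eps$. The same bound holds for $\hat\theta$ by its definition. Lemma~\ref{lem:sparse}(ii) now gives $\|\widehat\cD_{\hat\theta}-\widehat\cD_{\theta^\circ}\|_1\lesssim\eps$, and hence $\|\widehat\cD_{\hat\theta}-\widehat\cD_{\theta^*}\|_1\lesssim\eps$. The second bound of Lemma~\ref{lem:true} yields \eqref{eq:goal}.
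\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

The objective is concave and $n$-Lipschitz in the $\ell_1$ norm, so projected gradient ascent reaches the required accuracy in polynomial time.

\paragraph{The true weights.}
Extend both samples to infinite i.i.d.\ sequences. By Chernoff's bound, the algorithm reads beyond the given samples with probability at most $2e^{-m/6}\le\delta/10$. In the extended experiment the pairs $(z_j,I_j)$ are i.i.d., with $z_j\sim\pi\cD+(1-\pi)\cD_\beta$ and $\Pr[I_j=1\mid z_j]=\eta_j:=\eta_j(\theta^*)$. Put $M=n\pi\ge m/3$. It is likely that $\sum_j\eta_j\le2M$, again by Chernoff's bound.

Let $f=w/(\pi w+1-\pi)\le1/\pi$. Under the mixture, $\E f\I_G=\cD(G)$ for every event $G$, and Jensen's inequality gives $\E f^2=\E_\cD f\le V/(\pi V+1-\pi)$. By Lemma~\ref{lem:dev}, it is likely that the estimator with $\theta^*$ in place of $\hat\theta$ has uniform error
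\[
\lesssim\sqrt{\frac{d+t}{m+m_\beta/V}}+\frac tm\lesssim\eps .
\]
It remains to show that $\sum_j|\eta_j(\hat\theta)-\eta_j|\lesssim\eps M$.

\paragraph{Reduction to Hellinger distance.}
Condition on $z_1,\dots,z_n$ and write $\phi_j=\phi(z_j)$. Let $\ell(\theta)$ be the objective minus its value at $\theta^*$, so that $\ell(\hat\theta)\ge-1$. Put $v_j=\min\{\eta_j,1-\eta_j\}$ and
\[
H_j(\theta)^2=\Big(\sqrt{\eta_j(\theta)}-\sqrt{\eta_j}\Big)^2+\Big(\sqrt{1-\eta_j(\theta)}-\sqrt{1-\eta_j}\Big)^2,\qquad R(\theta)=\sum_jH_j(\theta)^2 .
\]
Factoring a difference of squares gives
\begin{equation}\label{eq:hell}
|\eta_j(\theta)-\eta_j|\le2\sqrt{v_j}\,H_j(\theta)+H_j(\theta)^2 .
\end{equation}
By Cauchy--Schwarz, it suffices to prove $R(\hat\theta)\lesssim\eps^2M$. For fixed $\theta$, we have $\E e^{\ell(\theta)/2}=\prod_j(1-H_j(\theta)^2/2)\le e^{-R(\theta)/2}$. So for any finite set $\cN$ chosen independently of the $I_j$, Markov's inequality makes it likely that
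\begin{equation}\label{eq:lik}
\ell(\theta)\le-R(\theta)+2\ln(10|\cN|/\delta)\qquad\text{for all }\theta\in\cN .
\end{equation}

\paragraph{Case 1: $s\le k$.}
Following the rounding argument of \cite{barron}, take $\cN=\cN_s$, for which $\ln|\cN|\lesssim\kappa$, and round $\hat\theta$ to $\tilde\theta$. Write $\hat\eta_j=\eta_j(\hat\theta)$ and $\zeta_j=\langle\tilde\theta-\hat\theta,\phi_j\rangle$. Expectations are now over the rounding. Since $\E\zeta_j=0$,
\[
J:=\ell(\hat\theta)-\E\ell(\tilde\theta)=\sum_j\E\ln\big(1+\hat\eta_j(e^{\zeta_j}-1)\big)\le5\eps^2\sum_j\hat\eta_j\le5\eps^2\big(4M+2R(\hat\theta)\big).
\]
The quantity $J$ also equals $\E\sum_j\KL(\mathrm{Bernoulli}(\hat\eta_j)\,\|\,\mathrm{Bernoulli}(\eta_j(\tilde\theta)))$. Squared Hellinger distance is at most KL divergence, so the triangle inequality and \eqref{eq:lik} give
\[
R(\hat\theta)\le2J+2\E R(\tilde\theta)\le4J+2+4\ln(10|\cN|/\delta).
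\]
As $40\eps^2<1/2$, we conclude that $R(\hat\theta)\lesssim\eps^2M+\kappa+t\lesssim\eps^2M$.

\paragraph{Case 2: $s>k$.}
Here $K\lesssim\kappa$, and we use a local covering argument. Set $\rho=C_1(K\ln(e+B)+t)$, with a universal $C_1\ge1$ chosen last. Then $\rho\lesssim\eps^2M$. Define
\[
\Sigma=\{\theta:\|\theta\|_1\le B,\ R(\theta)=\rho\},\qquad
\|a\|=\max\Big\{\max_j|\langle a,\phi_j\rangle|,\ \Big(\frac1\rho\sum_jv_j\langle a,\phi_j\rangle^2\Big)^{1/2}\Big\}.
\]
We work modulo the kernel of this seminorm.

If the logit of $\eta_j$ moves by $z$, then $H_j^2\gtrsim v_j\min\{z^2,1\}$. To see this, assume by symmetry that $\eta_j\le1/2$. The derivative of $\sqrt\eta$ in the logit is $\sqrt\eta(1-\eta)/2$, which is $\gtrsim\sqrt{\eta_j}$ for $|z|\le1$. Larger moves follow by monotonicity. On $\Sigma$ we have $|z|\le2B$, so $\|\theta-\theta^*\|\lesssim1+B$. Thus, for $0<b\le1$, the set $\Sigma$ has a $b$-net $\cN\subseteq\Sigma$ of size at most $(C(1+B)/b)^K$.

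Apply Bernstein's inequality on a $1/2$-net of the unit ball, of size at most $5^K$. It is then likely that $\sum_j(I_j-\eta_j)\langle a,\phi_j\rangle\le C_2\rho\|a\|$ for all $a$, where $C_2$ does not depend on $C_1$. Take $b=1/(2C_2+6)$. For $\theta\in\Sigma$ and a net point $\theta'$ within $b$ of it, concavity and \eqref{eq:hell} give
\[
\ell(\theta)-\ell(\theta')\le\sum_j(I_j-\eta_j(\theta'))\langle\theta-\theta',\phi_j\rangle\le(C_2+3)b\rho=\rho/2 .
\]
By \eqref{eq:lik}, $\ell\le-\rho/2+2\ln(10|\cN|/\delta)<-1$ on $\Sigma$ once $C_1$ is large. If $R(\hat\theta)>\rho$, the segment from $\theta^*$ to $\hat\theta$ meets $\Sigma$. But concavity gives $\ell\ge-1$ on that segment. Hence $R(\hat\theta)\le\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:pac}}

\subsubsection{Sufficiency}

Rescale $\eps$ in Theorem~\ref{thm:main}. This gives a universal $C_0$ such that its sample sizes, multiplied by $C_0$, yield excess loss at most $\eps$. In the independent model we absorb $1/(1-p)\le4$ into $C_0$. By Lemma~\ref{lem:dev}, we may also assume that ERM on $S$ succeeds when $m\ge C_0(d+t)/\eps^2$. Take $C\ge5C_0$.

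Suppose that $m<C_0(d+t)/\eps^2$. Since $m\ge Ct/\eps^2$, we get $t<d$ and $m<2C_0d/\eps^2$. Also $\kappa\le d$, by the first condition in (a) and by hypothesis in (b). The last condition therefore gives
\[
m_\beta\ge3C_0Wd/\eps^2\ge C_0V(d+\kappa+t)/\eps^2 .
\]
If $m\ge C_0(\kappa+t)/\eps^2$, as always holds in (a), use option (a). Otherwise $t<\kappa$ and $m<2C_0\kappa/\eps^2$. The middle condition of (b) then gives $m_\beta\ge C_0(\kappa+t)/\eps^4$, and option (b) applies.

\subsubsection{Reduction to Testing}

We use Fano's method \cite{tsy09}. The feature spaces below are finite, and densities and expectations refer to the uniform measure. Write $\mathrm{kl}$ for binary relative entropy, and put $\psi(a,b)=(|a|+|b|-|a+b|)/2$. This equals $\min\{|a|,|b|\}$ when $ab<0$, vanishes otherwise, and is $1$-Lipschitz in each argument.

\begin{lemma}\label{lem:fano}
Consider instances $(\cD^v,\cD^v_\beta)$ of a model, indexed by a set $\mathcal V$ with $2\le|\mathcal V|\le2^d$. Let $f_v$ be the density of $\cD^v(\cdot,1)-\cD^v(\cdot,0)$, and suppose that $\E\psi(f_v,f_{v'})>2\eps$ whenever $v\ne v'$. If $(m,m_\beta)$ is achievable, then $v$ can be identified with probability at least $1-\delta$. Moreover, for any two distributions $Q$ and $Q_\beta$,
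\[
\max_v\big[m\,\KL(\cD^v\|Q)+m_\beta\,\KL(\cD^v_\beta\|Q_\beta)\big]\ge\tfrac14\ln|\mathcal V| .
\]
\end{lemma}

\begin{proof}
Let $\cH$ consist of the Bayes classifiers $h_v=\I(f_v>0)$. Its VC dimension is at most $d$. Any classifier $h$ has excess loss $\E|f_v|\I(h\ne h_v)$ under $v$. Its excess losses under $v$ and $v'$ sum to at least $\E\psi(f_v,f_{v'})$. Hence $h$ is $\eps$-optimal for at most one index, and a learner identifies $v$.

Under the reference law $Q^m\otimes Q_\beta^{m_\beta}$, the probability of outputting $v$ averages at most $1/|\mathcal V|$. By data processing and convexity, the maximum in the statement is at least $\mathrm{kl}(\frac78,\frac1{|\mathcal V|})\ge\frac78\ln|\mathcal V|-0.38\ge\frac14\ln|\mathcal V|$.
\end{proof}

\begin{lemma}[Gilbert--Varshamov]\label{lem:code}
For even $q\ge2$ and $u\ge1$, there are at least $q^{u/6}$ words in $[q]^u$, any two of which differ in at least $u/4$ positions.
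\end{lemma}

\begin{proof}
By Chernoff's bound, the fraction of words at distance less than $u/4$ from a given word is at most $e^{-u\,\mathrm{kl}(3/4,1/q)}$. We have $\mathrm{kl}(\frac34,\frac12)>0.13>\frac16\ln2$, and $\mathrm{kl}(\frac34,\frac1q)\ge\frac34\ln q-0.57\ge\frac16\ln q$ for $q\ge4$. Choose the words greedily.
\end{proof}

\subsubsection{The Cost of the Hypothesis Class}

Let $x=(j,b,g)\in[d]\times\{\pm1\}\times\{0,1\}^k$ and $\alpha=24\eps$. Let $v\in\{\pm1\}^d$ range over a code from Lemma~\ref{lem:code}. Take $p=1/2$, uniform negatives, positives with density $1+\alpha v_jb$, and $r(x,1)=1/W$. These instances belong to both models.

Here $f_v=\alpha v_jb/2$, so $\E\psi(f_v,f_{v'})\ge\alpha/8>2\eps$. Let $Q$ and $Q_\beta$ be the distributions obtained with $\alpha=0$. Positives have biased probability $1/(1+W)$. Bounding KL by $\chi^2$ shows that the two divergences are at most $\alpha^2$ and $\alpha^2/W$. Lemma~\ref{lem:fano} gives $m+m_\beta/W\gtrsim d/\eps^2$.

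\subsubsection{The Cost of the Groups}\label{app:groups}

\paragraph{The instances.}
Let $\mathcal X=\{0,1\}^k$ and $g(x)=x$. Let $\alpha\le1/2$ be a constant multiple of $\eps$, fixed below. Let $1\le u\le k$ satisfy $3\alpha\sqrt u\le\ln W$, and put $a=\alpha/\sqrt u$. Form $u$ disjoint blocks of $\lfloor k/u\rfloor$ coordinates. A word $v$ chooses one coordinate $i$ and one sign in each block $j$, which defines a variable $\xi^v_j=\pm(2x_i-1)$. The alphabet has size $q=2\lfloor k/u\rfloor$. Take a code from Lemma~\ref{lem:code}, and keep only $2^d$ of its words if it has more. Define the product densities
\[
\nu^v=\prod_{j=1}^u(1+a\xi^v_j),\qquad \mu^v=\prod_{j=1}^u\Big(1+\frac a2\xi^v_j\Big).
\]
Take $p=1/2$, positives with density $\nu^v$, and $r(x,1)=(1-a)^u/\nu^v(x)$. Assumption~\ref{ass:mult} holds, because
\[
1\ge r\ge\Big(\frac{1-a}{1+a}\Big)^u\ge e^{-3au}\ge\frac1W .
\]
The retained positives are uniform, and their proportion does not depend on $v$.

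For the general model, give the negatives density $N^v=1$. For the independent model, require also $3\alpha\sqrt u\le\ln2$, and give them density $N^v=2\mu^v-\nu^v$. This is nonnegative, since $\nu^v/\mu^v\le e^{au/2}\le2$. The population law is then $\mu^v$, so Assumption~\ref{ass:ind} holds.

\paragraph{Divergences.}
The products of the variables $\xi^v_1,\dots,\xi^v_u$ over subsets of $[u]$ are orthonormal. In either model, $N^v-1$ has no terms of degree $0$ or $1$ in this basis. Its coefficients of degree $l\ge2$ are at most $a^l$ in absolute value. Hence
\begin{equation}\label{eq:fourier}
\E(N^v-1)^2\le\sum_{l\ge2}\binom ula^{2l}\le e^{\alpha^2}-1-\alpha^2\le\alpha^4 .
\end{equation}
Also $\E(\nu^v-1)^2\le e^{\alpha^2}-1\le2\alpha^2$. Let $Q$ and $Q_\beta$ have the label proportions of $\cD^v$ and $\cD^v_\beta$, with $x$ uniform given the label. Then $\KL(\cD^v\|Q)\le2\alpha^2$. The divergence $\KL(\cD^v_\beta\|Q_\beta)$ is $0$ in the general model and at most $\alpha^4$ in the independent model.

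\paragraph{Separation.}
Let $Z_v=u^{-1/2}\sum_j\xi^v_j$. We claim that there are universal $u_0$ and $c_0>0$ such that $\E\psi(Z_v,Z_{v'})\ge c_0$ for distinct code words, whenever $u=1$ or $u\ge u_0$.

Let $J=\{j:\xi^v_j\ne\xi^{v'}_j\}$. Each block in which the words differ belongs to $J$ with probability at least $1/2$, independently of the others. So $|J|\ge u/8$ with probability at least $1/2$. Flipping all bits of a block preserves $J$, so given $J$ the $\xi^v_j$ are independent uniform signs. Let $X$ and $U$ be the contributions to $Z_v$ from $J$ and from its complement. Then $Z_v=U+X$ and $Z_{v'}=U-X$, so
\[
\psi(Z_v,Z_{v'})=(|X|-|U|)_+ .
\]
For $u=1$ this equals $1$ whenever $J\ne\emptyset$. For large $u$, condition on any $J$ with $|J|\ge u/8$. The central limit theorem bounds $\Pr[|X|\ge3]$ below by a universal constant. Chebyshev's inequality gives $\Pr[|U|\le2]\ge3/4$. Since $X$ and $U$ are conditionally independent, the claim follows.

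Now $f_v=(\nu^v-N^v)/2$ has mean zero and linear part $\alpha Z_v/2$. As in \eqref{eq:fourier}, the remainder has $L_2$ norm at most $\alpha^2$. Take $\alpha=12\eps/c_0$, with $\eps$ small enough that $\alpha\le c_0/8$. Then
\[
\E\psi(f_v,f_{v'})\ge c_0\alpha/2-2\alpha^2\ge3\eps .
\]

\paragraph{Choice of $u$.}
Let $W_0=W$ in the general model and $W_0=\min\{W,2\}$ in the independent model. Let $s_0$ and $\kappa_0$ be the values of \eqref{eq:kappa} at $W_0$. For suitable constants in the theorem, $\ln W_0\ge3\alpha$. Put $u_1=\min\{k,\lfloor(\ln W_0/(3\alpha))^2\rfloor\}\ge1$. Take $u=u_1$ if $u_1\ge u_0$, and $u=1$ otherwise.

Then $u\gtrsim\min\{k,s_0\}$, so $u\ln q\gtrsim u\ln(1+k/u)\gtrsim\kappa_0$ by the properties listed after \eqref{eq:kappa}. Thus $\ln|\mathcal V|\gtrsim\min\{d,\kappa_0\}$. Lemma~\ref{lem:fano} gives
\[
m\gtrsim\frac{\min\{d,\kappa\}}{\eps^2}\quad\text{(general model)},\qquad
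m+\eps^2m_\beta\gtrsim\frac{\min\{d,\kappa_0\}}{\eps^2}\quad\text{(independent model)}.
\]
In (b) we have $d\ge\kappa\ge\kappa_0$. If $W\le2$, then $\kappa_0=\kappa$. If $W>2$ and $k\le\eps^{-2}$, then $s_0\gtrsim k$, so $\kappa_0\asymp k\asymp\kappa$.

\paragraph{The logarithmic terms.}
Finally, take $u=1$. Then $2\mu^v-\nu^v=1$, so the instances belong to both models and the biased sample carries no information about $v$. When $d\ge\kappa\ge\ln(k+1)$, Lemma~\ref{lem:fano} gives $m\gtrsim\ln(k+1)/\eps^2$.

For the dependence on $\delta$, use only the two words with $\xi^v_1=\pm(2x_1-1)$. The divergence between their unbiased distributions is $\frac\alpha2\ln\frac{1+\alpha}{1-\alpha}\le2\alpha^2$. The Bretagnolle--Huber inequality \cite{tsy09} states that the two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\KL(P\|P')}$. Hence $2\delta\ge\frac12e^{-2m\alpha^2}$. Since $\ln(1/(4\delta))\ge t/3$, we obtain $m\gtrsim t/\eps^2$. Together, these bounds give all the necessary conditions of Theorem~\ref{thm:pac}. \qed

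\end{document}
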